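# A Combinatorial Formula for the Minimax Regret of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the minimax regret of online logistic regression depends on the features, when these are known in advance and the weights are unrestricted. For normalized features, such as bounded covariates with an intercept, the answer turns out to be combinatorial. Suppose that $T$ features in dimension $d$ take $n$ distinct values about equally often and have polylogarithmic precision. Uniformly over all such designs and all $d\le T$, we prove that the minimax regret is

$$\log N+\frac d2\log\frac Tn+O(d\log\log T),$$

where $N$ is the number of linearly separable labelings. No randomness or general position is assumed, and $\log N$ may be replaced by an explicit quantity computable in polynomial time. For fixed $d$ we also treat random features that mix categorical, continuous and sparse components. The regret is then $\lambda\log T+O(\log\log T)$, where $2\lambda$ is an integer determined by the subspaces that the components span. Finally, when $d$ grows and the frequencies are unequal, we show that even the leading term is NP-hard to approximate.

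## 1. Introduction

In sequential probability assignment, a learner announces a distribution for each label before seeing it and pays the logarithmic loss. Its regret is its total loss minus that of the best expert in a reference class. In logistic regression the experts are weight vectors $w\in\mathbf R^d$, and the label at round $t$ is predicted from the score $\langle x_t,w\rangle$ of a feature vector $x_t$.

We study the game in which the design $x^T=(x_1,\dots,x_T)$ is known, the labels are adversarial, and the weights are unrestricted. Its value is the minimax regret $r_T^*(x^T)$. Jacquet, Shamir and Szpankowski (2022) set the goal of evaluating it for general feature values and a wide range of $d$.

Explicit answers are available at two extremes. For a fixed finite set of feature values, the regret grows as $\frac d2\log T$. For features drawn uniformly from a sphere or a ball, it is nearly twice as large. Most designs lie in between: they mix categorical and numerical covariates, they are sparse, or they satisfy many linear relations. In this paper we determine the regret of such designs.

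**Table 1: Comparison of results (unrestricted weights)**

| Features | Previous results | This paper |
|---|---|---|
| Fixed finite set | $\frac d2\log T+O(1)$ (Jacquet et al., 2021) | The case $\lambda=d/2$ below |
| Uniform random, large fixed $d$ | $(d\pm1)\log T+O(\log\log T)$ (Drmota et al., 2024, 2026a) | The case $\lambda=d-1$ below, on the sphere |
| Finite mixtures on subspaces, fixed $d$ | General bounds of the next row | $\lambda\log T+O(\log\log T)$ with explicit $\lambda$ |
| Deterministic, any $d$ | At most $d\log(eT/d)$ (Chardon et al., 2026) | $\log N+\frac d2\log\frac Tn+O(d\log\log T)$, under the conditions of Theorem 1 |
| Distinct binary vectors, any $d$ | As in the preceding row | Between $\log N$ and $\log N+9d$ |

**Our Contributions and Methods.** Theorem 1 shows that the regret has two sources. One is the number of labelings that a hyperplane fits perfectly. The other is exact repetition of features, which contributes the classical factor $d/2$. Up to the error term, nothing else about the design matters. In particular, angles and clustering are irrelevant, and the regret depends only on which sets of features are linearly dependent.

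Theorem 4 finds the coefficient of $\log T$ for random features with finitely many components, where repeated and unrepeated values occur together. Theorem 5 shows that the restriction on frequencies in Theorem 1 is necessary for any efficiently computable formula, unless P = NP.

We first bound the Shtarkov sum by the integral of the square root of a sum over bases of features. The main new step is an exchange argument (Lemma 7). Whenever a basis spans a block of normalized features, either of *two* of its elements can be traded for a reference vector. The basis is thus encoded by two smaller sets, and the sum under the square root is dominated by a perfect square. An entropy bound then counts the smaller sets.

**Related Work.** The Shtarkov sum and its Fisher information asymptotics go back to Shtarkov (1987) and Rissanen (1996). For logistic regression with bounded weights, see Kakade and Ng (2005), Foster et al. (2018) and Shamir (2020).

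Jacquet et al. (2022) state a regret of about $\frac d2\log(T/d)$ for spherical features. With unrestricted weights this cannot hold for $d\ge3$, because Cover's (1965) count of separable labelings already gives $(d-1)\log(T/d)$. Drmota et al. (2024, 2026a) identified the role of these labelings. Drmota et al. (2026b) describe the transition as the weight radius grows, for features uniform in a ball.

For arbitrary designs, Qian et al. (2024) proved an $O(d\log T)$ bound by separating small scores from large ones, an idea we also use. Chardon et al. (2026) used hyperplane arrangements to bound the Shtarkov sum by $\sum_{k\le d}\binom Tk$. These bounds do not depend on the design. Dowty (2014) applied the Cauchy–Binet formula to the Fisher volume, with bounds that differ by a factor of two in the exponent for generic designs.

Our formula uses the Dilworth truncation (Lovász, 1977) and the principal lattice of partitions (Narayanan, 1991). We also need an auxiliary lower bound on $N$ with explicit dependence on $d$, which we prove in Appendix B. Related estimates for spanned flats are due to Lund (2016) and Do (2020), and Häberle and Bölcskei (2026) count dichotomies of low-dimensional data. The incidence inequality used in Appendix B is due to Langer (2003) and to de Borbon and Panov (2024). We follow the latter authors' argument by isotropic position, also presented by Kroeker and Lund (2026).

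## 2. Problem Formulation and Notation

Logarithms are natural, and $p(u)=(1+e^{-u})^{-1}$. Features are nonzero and span $\mathbf R^d$; otherwise we pass to their span. We write $u_x=\langle x,w\rangle$ and $u_t=\langle x_t,w\rangle$. For $y\in\{-1,1\}^T$ let $P(y|w)=\prod_t p(y_tu_t)$. By Shtarkov's identity,

$$r_T^*=\min_Q\max_y\log\frac{\sup_wP(y|w)}{Q(y)}=\log S_T,\qquad S_T=\sum_y\sup_{w\in\mathbf R^d}P(y|w).$$

If the sets of labelings $\mathcal Y_w$ are disjoint, then

$$S_T\ge\sum_wP(\mathcal Y_w|w).\tag{1}$$

Replacing $x_t$ by $-x_t$ does not change $S_T$. Let $E$ be the set of feature values up to sign, and let $n=|E|$. Each value occurs at least $\nu_-$ and at most $\nu_+$ times. Let $N=N(E)$ be the number of patterns $(\operatorname{sgn}u_x)_{x\in E}$ with no zero entry. Each separable labeling contributes $1$ to $S_T$, so $S_T\ge N$.

We use two conditions on the design.

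- It is **normalized** if no two members of $E$ are parallel and $\frac12\le\|x\|\le1$ on $E$ for some norm. This covers all designs on a sphere, all binary designs, and all designs with an intercept.
- It has **precision** $L\ge1$ if, whenever a feature is a combination of $r$ independent features, the coefficients have modulus at most $(r2^L)^r$. By Cramer's rule, this holds when all coordinates are multiples of $2^{-L}$ in $[-1,1]$.

For a nonempty family $A$ of nonzero vectors put $\rho(A)=\operatorname{rk}A-1$. Define

$$f_\varepsilon(E)=\min_{\mathcal P}\sum_{A\in\mathcal P}\big(\rho(A)+\varepsilon\big),\qquad \Phi(E)=\int_0^1f_\varepsilon(E)\,\frac{d\varepsilon}{\varepsilon},\tag{2}$$

where $\mathcal P$ runs over the partitions of $E$. Adding parallel copies of vectors changes neither $\Phi$ nor $N$. The function $f_\varepsilon$ is concave and piecewise linear in $\varepsilon$, with $f_0=0$. Its linear pieces can be found in polynomial time from a rank oracle (Narayanan, 1991). Hence $\Phi$ is efficiently computable for rational features.

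In one useful case $\Phi$ has a closed form. Assume that $E$ has no parallel members, and for $|A|\ge2$ define the density $\sigma(A)=(|A|-1)/\rho(A)$. Let $\sigma$ be the largest density of a subset of $E$. Then $\rho(A)+1/\sigma\ge|A|/\sigma$ for every $A$, so

$$f_\varepsilon(E)=\varepsilon n\qquad\text{for }\varepsilon\le1/\sigma.\tag{3}$$

We call $E$ **balanced** if $\sigma(E)=\sigma$. The one-block partition is then optimal for $\varepsilon\ge1/\sigma$, and

$$\Phi(E)=1+\rho(E)\log(e\sigma).\tag{4}$$

## 3. Main Results

### 3.1. Minimax Regret for General Designs

We begin with an outline of the argument. For a set $B$ of $d$ rounds whose features form a basis, with matrix $X_B$, define

$$g_B(w)=|\det X_B|\exp\Big(-\sum_{t\in B}|u_t|\Big),\qquad J=\int_{\mathbf R^d}\Big(\sum_Bg_B(w)^2\Big)^{1/2}dw.$$

We show that $S_T\le(C\log T)^dJ$, and then that $J\le C^d(\nu_+L)^{d/2}e^{\Phi}$. In the other direction, each separable labeling yields about $\nu_-^{d/2}$ weight vectors that the labels can tell apart. The two bounds meet because $\Phi\le\log N+6d$.

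**Theorem 1** *There is an absolute constant $C$ such that every normalized design with precision $L$ and $T\ge16$ satisfies*

$$r_T^*\ge\log N+\frac d2\log\nu_--\frac{3d}2\log\log T-Cd,\tag{5}$$

$$r_T^*\le\Phi(E)+\frac d2\log\nu_++d\log\log T+\frac d2\log L+Cd,\tag{6}$$

*and $\Phi(E)\le\log N+6d$. In particular, if $L$ and $\nu_+/\nu_-$ are $(\log T)^{O(1)}$, then uniformly in $d$ and in the design,*

$$r_T^*=\log N+\frac d2\log\frac Tn+O(d\log\log T)=\Phi(E)+\frac d2\log\frac Tn+O(d\log\log T).\tag{7}$$

Formula (7) gives the exact leading term whenever $r_T^*/d$ grows faster than $\log\log T$. It does not identify the constant term. Together with (4) it yields the following.

**Corollary 2** *If, in addition to the hypotheses of (7), $E$ is balanced, then*

$$r_T^*=(d-1)\log\frac nd+\frac d2\log\frac Tn+O(d\log\log T).$$

Sets in general position are balanced. So is the full factorial design $\{1\}\times\{0,1\}^{d-1}$, since each of its subsets $A$ has at most $2^{\rho(A)}$ members. As $n$ grows from $d$ to $T$, the corollary passes from the categorical rate to the spherical one.

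For distinct binary features the iterated logarithm disappears.

**Theorem 3** *If the features are distinct vectors of $\{0,1\}^d$, then*

$$\Phi(E)-6d\le\log N\le r_T^*\le\Phi(E)+3d.$$

### 3.2. Mixed Random Features

Now fix $d$ and a norm. Let the features be i.i.d. from a finite mixture, with positive weights, of distributions $\mu_j$. Each $\mu_j$ lives on the unit vectors of a nonzero subspace $V_j$, and the $V_j$ span $\mathbf R^d$. We assume that for some $C_0,\gamma>0$,

$$\mu_j\{x:|\varphi(x)|\le\delta\}\le C_0\delta^\gamma\tag{8}$$

for all $\delta>0$ and all linear functionals $\varphi$ of norm one on $V_j$. No density is required. Components with $\dim V_j=1$ are called *atoms*, and they satisfy (8) automatically.

Write $V_{\mathcal S}=\sum_{j\in\mathcal S}V_j$. For a subspace $W$ put

$$D(W)=\min_{\mathcal P}\sum_{\mathcal S\in\mathcal P}\Big(\dim\frac{V_{\mathcal S}+W}{W}-1\Big),$$

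where $\mathcal P$ runs over the partitions of $\{j:V_j\not\subseteq W\}$, and $D(\mathbf R^d)=0$.

**Theorem 4** *Almost surely $r_T^*=\lambda\log T+O(\log\log T)$, where*

$$\lambda=\max_W\Big[\frac12\dim W+D(W)\Big]\tag{9}$$

*and $W$ runs over all sums of the $V_j$, including $\{0\}$. The maximum is attained at a span of atoms.*

Informally, $W$ is the part of the feature space where the scores stay bounded, and each of its dimensions costs $\frac12\log T$. Elsewhere the scores diverge, and each degree of freedom of the decision boundary costs $\log T$. The coefficient depends only on the subspaces $V_j$.

For example, a one-hot covariate with $a$ levels has $\lambda=a/2$. Now add $c\ge1$ bounded numerical covariates with a bounded joint density at each level.

- With common slopes, $d=a+c$ and $\lambda=d-1$. A single numerical covariate thus doubles the regret.
- With separate slopes for each level, $d=a(c+1)$ and $\lambda=d-a$.

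Every half-integer in $[d/2,d-1]$ occurs. Indeed, $k\le d-2$ independent atoms and one complementary component give $\lambda=d-1-k/2$.

### 3.3. Unequal Frequencies in High Dimension

The bounds (5) and (6) differ by $\frac d2\log(\nu_+/\nu_-)$ plus lower-order terms. For efficiently computable formulas, a gap of this order cannot be avoided in general.

**Theorem 5** *For some $c>0$, it is NP-hard to approximate $r_T^*$ within $c\,d\log T$. This holds for normalized designs in $[0,1]^d$ with $d\le T^{1/4}$ and precision $O(\log T)$.*

## 4. Analysis

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute except in Section 4.3.

### 4.1. Proof of Theorem 1

The first lemma replaces the Shtarkov sum by an integral. It is proved in Appendix A.

**Lemma 6** *For every design, $S_T\le2e^{5d+2}\Lambda^dJ$, where $\Lambda=2\log(2T)$.*

The next lemma is where normalization enters.

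**Lemma 7** *Let $A$ be a finite family of vectors of rank $r\ge1$, and let $Z_A\subseteq A$ be a basis of its span of maximal volume. Let $B\subseteq A$ be any basis of the span. Write $z=\sum_{x\in B}c_{zx}x$ for $z\in Z_A$, and suppose that all $|c_{zx}|\le\chi$. Fix $w$ and $\kappa\ge1$, and put*

$$U=\sum_{x\in B}|u_x|,\qquad\psi(u)=\frac{e^{-|u|/(4\chi)}}{1+|u|}.$$

*Call $x\in B$ exchangeable if, for some $z\in Z_A$,*

$$|c_{zx}|\,\psi(u_z)\ge\frac{e^{-U/2}}{12\kappa r}.$$

*(i) At least one element of $B$ is exchangeable.*

*(ii) If $r\ge2$ and the norms of the members of $A$ differ by a factor of at most $\kappa$, then at least two are.*

**Proof** We have $|u_z|\le\chi U$ and $1+U\le4e^{U/4}$. It therefore suffices to find $z$ with

$$|c_{zx}|\ge\frac{1+|u_z|}{3\kappa r(1+U)}.\tag{10}$$

Suppose first that $|u_z|\le2\kappa(1+U)$ for all $z\in Z_A$. By maximality of the volume, each $x\in B$ equals $\sum_za_zz$ with $|a_z|\le1$. Hence $1=\sum_za_zc_{zx}$, and some $|c_{zx}|$ is at least $1/r$. So every $x\in B$ satisfies (10).

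Otherwise fix $z$ with $|u_z|>2\kappa(1+U)$. Since $u_z=\sum_xc_{zx}u_x$, some $x_0\in B$ has $|c_{zx_0}|\ge|u_z|/U$. This implies (10) and proves (i).

For (ii), take a linear functional $\varphi$ with $\varphi(x_0)=1$ and $|\varphi|\le\kappa$ on $A$. The shifted scores $u'_x=u_x-u_{x_0}\varphi(x)$ are linear in $x$ and vanish at $x_0$. Moreover,

$$|u'_z|\ge|u_z|-\kappa U\ge\frac{1+|u_z|}2,\qquad\sum_{x\in B\setminus\{x_0\}}|u'_x|\le\kappa rU.$$

As $u'_z=\sum_{x\ne x_0}c_{zx}u'_x$, some $x\ne x_0$ also satisfies (10). ∎

**Exchanging in several blocks.** Let $B$ be a basis of $\mathbf R^d$. Let $A_1,\dots,A_\beta$ be disjoint families of ranks $r_l$, each spanned by its intersection with $B$. In each $B\cap A_l$ choose an exchangeable $x_l$, with partner $z_l\in Z_{A_l}$. Put $B'=B\setminus\{x_1,\dots,x_\beta\}$ and

$$\omega(w)=|\det(B',z_1,\dots,z_\beta)|\prod_{x\in B'}e^{-|u_x|/2}\prod_l\psi_l(u_{z_l}).$$

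We call $\omega$ a *form*, and regard $B'$ and the pairs $(A_l,z_l)$ as its label. Its determinant equals $|\det X_B|\prod_l|c_{z_lx_l}|$. Lemma 7 and a linear change of variables give

$$g_B(w)\le\omega(w)\prod_l12\kappa r_l,\qquad\int\omega\le4^d\prod_l\big(2+2\log(1+4\chi_l)\big).\tag{11}$$

Suppose that, for every $w$, each basis in some collection is assigned a pair of forms $(\omega,\omega')$ with $g_B(w)\le K\min(\omega(w),\omega'(w))$. Suppose also that all forms come from one family $\Omega$ that does not depend on $w$, and that at most $M$ bases receive the same pair. Then $\sum_Bg_B^2\le K^2M(\sum_\Omega\omega)^2$ pointwise, so

$$\int\Big(\sum_Bg_B^2\Big)^{1/2}\le K\sqrt M\sum_{\omega\in\Omega}\int\omega.\tag{12}$$

The blocks will come from (2). For each $\varepsilon\in(0,1)$ choose an optimal partition $\mathcal P_\varepsilon$. Let $\mathcal A$ consist of all their blocks with at least two members.

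**Lemma 8** *Assume that $E$ has no parallel members.*

*(i) Any two members of $\mathcal A$ are nested or disjoint, and $|\mathcal A|\le d-1$.*

*(ii) If $\pi\in[0,1]^E$ and $\sum_{x\in A}\pi_x\le\rho(A)$ for all $A\in\mathcal A$, then $\sum_x\pi_x\log(e/\pi_x)\le\Phi(E)$.*

**Proof** (i) Let $\varepsilon<\varepsilon'$. Suppose that $A\in\mathcal P_\varepsilon$ meets exactly the blocks $A'_1,\dots,A'_j$ of $\mathcal P_{\varepsilon'}$. Optimality of $\mathcal P_\varepsilon$, submodularity of the rank, and optimality of $\mathcal P_{\varepsilon'}$ give, in this order,

$$(j-1)(1-\varepsilon)\le\sum_i\operatorname{rk}(A\cap A_i')-\operatorname{rk}A\le\sum_i\operatorname{rk}A'_i-\operatorname{rk}\bigcup_iA'_i\le(j-1)(1-\varepsilon').$$

Thus $j=1$, and the partitions form a chain.

If $A$ is a union of $j\ge2$ blocks $A_i$ of $\mathcal P_\varepsilon$, then $\rho(A)\ge\sum_i\rho(A_i)+(j-1)\varepsilon$. Also, every set with two or more members has $\rho\ge1$. So each member of $\mathcal A$ raises the integer $\sum\rho(A)$ by at least one when it first appears in the chain. Comparison with the one-block partition shows that this sum never exceeds $d-1$.

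(ii) Every block $A$ of $\mathcal P_\varepsilon$ has $\sum_{x\in A}\min(\pi_x,\varepsilon)\le\rho(A)+\varepsilon$. Sum over the blocks and use

$$\int_0^1\min(\pi,\varepsilon)\,\frac{d\varepsilon}\varepsilon=\pi\log\frac e\pi.\qquad∎$$

**The upper bound.** Each basis contained in $E$ arises from at most $\nu_+^d$ sets of rounds. At the cost of a factor $\nu_+^{d/2}$ in $J$, we may therefore sum over bases $B\subseteq E$.

Fix $w$ and $B$. Among the members of $\mathcal A$ that are spanned by their intersection with $B$, let $A_1,\dots,A_\beta$ be the minimal ones. They are disjoint, their ranks satisfy $r_l\ge2$, and $\sum_lr_l\le d$.

Apply Lemma 7(ii) with $\kappa=2$ and $\chi_l=(r_l2^L)^{r_l}$ to get two exchangeable elements in each $A_l$. Removing the first element of each pair gives a form with set $B'$. Removing the second gives a form with set $B''$. Since $B=B'\cup B''$, we may take $M=1$ and $K=C^d$ in (12).

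Every member of $\mathcal A$ spanned by its intersection with $B$ contains some $A_l$. Hence $|B'\cap A|\le\rho(A)$ for all $A\in\mathcal A$, and likewise for $B''$. Choose a set uniformly among all sets with this property, and let $\pi_x$ be the probability that it contains $x$. Its entropy is at most $\sum_x\pi_x\log(e/\pi_x)$, by subadditivity. Lemma 8(ii) now shows that there are at most $e^{\Phi}$ such sets.

The blocks $A_l$ can be chosen in at most $2^d$ ways, and the $z_l$ in at most $\prod_lr_l\le e^d$ ways. By (11), each form has integral at most $4^d\prod_lCr_l^2L\le C^dL^{d/2}$. Therefore

$$J\le C^d(\nu_+L)^{d/2}e^{\Phi},$$

and Lemma 6 gives (6).

**The lower bound.** Put $\tau=\log(2T)$ and $\eta=20\sqrt{\tau/\nu_-}$. We prove

$$S_T\ge\tfrac14N(4\tau\eta)^{-d},\tag{13}$$

which implies (5). If $2\tau\eta>1$, this follows from $S_T\ge N$. Assume from now on that $2\tau\eta\le1$.

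Fix a separable sign pattern $s$. On the set $\{w:s_xu_x\ge1\text{ for all }x\}$, define the clipped scores $c_x(w)=\min(s_xu_x,2)$. Choose a maximal set of *centers* whose clipped score vectors are at least $\eta$ apart in the maximum norm.

To count the centers, let the variables $\xi_x-1$ be independent exponentials of rate $\tau$. With probability at least $1/2$, all $\xi_x\le2$. The polyhedron $\{w:s_xu_x\ge\xi_x\text{ for all }x\}$ is nonempty and contains no line, so it has a vertex. When all $\xi_x\le2$, a center within $\eta$ of this vertex has a clipped score vector $c$ such that

$$\xi_x<c_x+\eta\ \text{ for all }x,\qquad\xi_x>c_x-\eta\ \text{ for at least $d$ values of }x.\tag{14}$$

Let $\theta=e^{2\tau\eta}-1\le4\tau\eta$. Then $\Pr(|\xi_x-c_x|<\eta)\le\theta\Pr(\xi_x\ge c_x+\eta)$. For a fixed center, the probability of (14) is thus at most

$$\theta^d\sum_{|B|=d}\ \prod_{x\in B}\Pr(\xi_x\ge c_x+\eta)\prod_{x\notin B}\Pr(\xi_x<c_x+\eta)\le\theta^d.$$

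Hence each sign pattern has at least $\theta^{-d}/2$ centers.

Now pool the centers of all $N$ patterns. Since $p'\ge1/10$ on $[-2,2]$, any two of them have values $p(u_x)$ at least $\eta/10$ apart for some $x$. For a center $w$, let $\mathcal Y_w$ be the set of labelings in which, for every $x$, the frequency of $+1$ at $x$ differs from $p(u_x)$ by less than $\eta/20$. These sets are disjoint. By Hoeffding's inequality, $P(\mathcal Y_w|w)\ge1-2ne^{-2\tau}\ge1/2$. So (1) gives (13).

The following count, proved in Appendix B, completes the proof of Theorem 1.

**Lemma 9** *Every finite family $E$ of nonzero real vectors of rank $d$ satisfies $\Phi(E)\le\log N(E)+6d$.*

### 4.2. Proof of Theorem 3

Only the last inequality remains. We reduce it to a hyperplane arrangement, in the spirit of Chardon et al. (2026).

Let the $\zeta_t$ be independent logistic variables. For every $w$, the number $P(y|w)$ is the probability that $\operatorname{sgn}(u_t-\zeta_t)=y_t$ for all $t$. Hence $S_T$ is at most the expected number of regions cut out by the hyperplanes $u_t=\zeta_t$. Almost surely, a set of these hyperplanes has a common point exactly when its normals are independent. By Zaslavsky's (1975) theorem, the number of regions is then the number of independent subsets of $E$.

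Let $\pi_x$ be the inclusion probabilities of a uniformly chosen independent subset, and put $h_x=\log(e/\pi_x)$. Then $r_T^*\le\sum_x\pi_xh_x$. Set $a_x=\pi_x(1-3/h_x)_+$.

Consider $A\subseteq E$ of rank $r\ge2$. It has at most $2^r$ members, because $r$ coordinates determine a vector of its span. Since $\sum_A\pi_x\le r$, the members with $h_x\le3r/2$ contribute at most $r-2$ to $\sum_Aa_x$. The others contribute at most $2^re^{1-3r/2}\le1$. Thus Lemma 8(ii) applies to $a$, and

$$r_T^*\le\sum_xa_xh_x+3d\le\sum_xa_x\log\frac e{a_x}+3d\le\Phi(E)+3d.\qquad∎$$

### 4.3. Proof of Theorem 4

Constants in this section depend on the mixture. Almost surely, for large $T$, each component supplies at least $cT$ rounds. By (8), $\mu_j$ gives no mass to a proper subspace of $V_j$. So almost surely any $d$ of its samples span $V_j$.

We also need a bound on the precision. On $V_{j_1}\times\dots\times V_{j_d}$, the determinant is either identically zero or a multilinear form of norm at least $c$. Substitute a sample for the first argument of a nonzero multilinear form. Fixing the other arguments at a maximizing tuple and applying (8), we see that the norm shrinks by a factor no smaller than $\delta$, except with probability $C_0\delta^\gamma$.

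Repeat this $d$ times with $\delta=T^{-(d+2)/\gamma}$, and apply the union bound and the Borel–Cantelli lemma. Almost surely, for large $T$, all nonzero determinants of features have modulus at least $T^{-C}$. All coefficients in expansions over bases of features are therefore at most $\chi=T^{C}$.

**The lower bound.** Fix a sum of components $W$. Let $S_W$ be the Shtarkov sum of the rounds from components contained in $W$. Let $\bar E$ be the family of the remaining features modulo $W$; almost surely they are nonzero. Taking $w=w'+tw''$ with $w''\perp W$ and $t\to\infty$ gives

$$S_T\ge S_W\,N(\bar E),$$

where an empty family contributes a factor $1$.

On the rounds inside $W$, the statistic $\sum_ty_tx_t$ has total variance $O(T)$. By the law of large numbers, its mean has Jacobian at least $cT$ times the identity on the unit ball of $W$. By Chebyshev's inequality, the statistic identifies each point of a grid of spacing $C/\sqrt T$ in this ball with probability at least $1/2$. So (1) gives $S_W\ge cT^{\dim W/2}$.

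An optimal partition of $\bar E$ in (2) has at most $d/\varepsilon$ blocks. If $\varepsilon\ge C/T$, each remaining component therefore has $d$ rounds in a single block. Assigning each component to such a block shows that $f_\varepsilon(\bar E)\ge D(W)$. By Lemma 9, $\log N(\bar E)\ge D(W)\log T-C$. Thus $r_T^*\ge\lambda\log T-C$.

**The upper bound.** The *type* of a basis is the vector $(b_j)$ that counts its rounds from each component. There are boundedly many types. By Lemma 6, it suffices to bound the integral $J$ restricted to one type.

Let $I$ be the set of atoms in this type, and let $W$ be their span, so $\dim W=|I|$. The choice of a round for an atom does not affect $g_B$. We fix these rounds, at the cost of a factor $T^{|I|/2}$.

Let $\Pi$ be the orthogonal projection onto $W^\perp$, and replace each nonatomic feature $x$ by $\Pi x$. The determinants are unchanged. Since $x-\Pi x$ is a bounded combination of the atoms, $\sum_B|u_t|$ changes by at most a constant factor. Rescaling $w$ absorbs that factor.

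Let $\mathcal C$ be the set of nonatomic components with $b_j\ge1$. Every $\mathcal S\subseteq\mathcal C$ satisfies $\dim\Pi V_{\mathcal S}\ge b(\mathcal S):=\sum_{j\in\mathcal S}b_j$. Call a nonempty $\mathcal S$ *tight* if equality holds. By submodularity, the minimal tight sets are disjoint.

Call a minimal tight set *attached* if it contains some $j$ with $V_j\cap W\ne\{0\}$, and *detached* otherwise. Let there be $a$ attached and $a'$ detached sets.

For each minimal tight set, the projected features from its components form a block that every basis of our type spans. In a detached block, the rank is at least two and the norms are bounded above and below. There we use the two exchangeable elements of Lemma 7(ii), one for each form. In an attached block we use the single element of Lemma 7(i) for both forms.

The pair of forms determines the basis except for $a$ rounds, so $M\le T^a$. There are $O(T^{d-|I|-a-a'})$ forms, each with integral $(\log T)^{O(1)}$. By (12), the contribution of this type is at most

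$$T^{\,d-|I|/2-a/2-a'}(\log T)^{O(1)}.\tag{15}$$

It remains to compare this exponent with $\lambda$. For each attached set, pick a nonzero vector in one of its intersections $V_j\cap W$. Delete from $I$ an atom that has a nonzero coefficient in this vector. The remaining atoms span a subspace $W'$ of dimension at least $|I|-a$, and $W'$ contains none of the picked vectors.

For every nonempty $\mathcal S\subseteq\mathcal C$,

$$\dim\frac{V_{\mathcal S}+W'}{W'}\ge\dim\Pi V_{\mathcal S}\ge b(\mathcal S).$$

The second inequality is strict unless $\mathcal S$ is tight. The first is strict if $\mathcal S$ contains an attached set. So both can be equalities only if $\mathcal S$ contains a detached set, and this happens for at most $a'$ blocks of a partition.

Restricting any partition in the definition of $D(W')$ to $\mathcal C$ now gives $D(W')\ge b(\mathcal C)-a'=d-|I|-a'$. The exponent in (15) is therefore at most $\frac12\dim W'+D(W')\le\lambda$. Since $W'$ is a span of atoms, comparison with the lower bound also proves the last assertion. ∎

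### 4.4. Proof of Theorem 5

Let $G$ be a cubic graph with $v$ vertices, $m=3v/2$ edges and independence number $\alpha\ge v/4$. Computing $\alpha$ is APX-hard (Alimonti and Kann, 2000). So for some $c_0>0$ it is NP-hard to approximate $\alpha$ within $c_0v$.

Put $d=v+m$, with coordinate vectors $e_i$ for the vertices and $e_{ij}$ for the edges. Let $K$ be the power of two in $[d^3,2d^3)$. The design contains $K$ copies of each $e_i$ and, for each edge, the features

$$e_{ij}+\frac kK(e_i+e_j),\qquad k=1,\dots,K.$$

Then $T=dK\ge d^4$. The design is normalized in the maximum norm and has precision $\log_2K$. The theorem follows once we show that

$$r_T^*=\Big(m+\frac\alpha2\Big)\log K+O(d\log\log T).\tag{16}$$

For the lower bound, take a maximum independent set and send the weights of all other vertices to $+\infty$. On each edge, $w_{ij}$ can then be chosen to fit any of $K$ threshold labelings perfectly. Each vertex of the independent set contributes the Bernoulli Shtarkov sum, which is at least $c\sqrt K$. Hence $S_T\ge K^m(c\sqrt K)^\alpha$.

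For the upper bound, let $\Lambda=2\log(2T)$. Classify $w$ by the set $I=\{i:|w_i|\le\Lambda\}$ and by the set $I'$ of edges inside $I$ with $|w_{ij}|\le3\Lambda$. There are at most $2^d$ classes. Within a class, the Shtarkov sum is at most the product of the sums for the following groups of rounds.

- *A vertex outside $I$, or an edge inside $I$ but not in $I'$.* All scores have the same sign and modulus above $\Lambda$. The sum is at most $2(1+e^{-\Lambda})^K\le2e$.
- *An edge not inside $I$.* This is a two-dimensional design. By (4) and (6), its sum is at most $K(\log T)^C$.
- *All rounds of $I\cup I'$ together.* Round their weights to $K^{-1/2}\mathbf Z$, independently and without bias. Each score has variance at most $1/K$, and the loss has second derivative at most $1/4$. So some rounding raises the total loss by at most $d$. The sum is therefore at most $e^d(C\Lambda\sqrt K)^{|I|+|I'|}$.

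If $m_I$ edges lie inside $I$, the total exponent of $K$ is at most $m+(|I|-m_I)/2$. Deleting one endpoint of each such edge leaves an independent set, so $|I|-m_I\le\alpha$. This proves (16). ∎

## Appendix A. Proof of Lemma 6

Fix a labeling $y$. We construct a random weight vector that is nearly optimal for $y$, and whose density has an upper bound not depending on $y$.

**A loss with affine tails.** For a logistic variable $\zeta$, we have $\ell(u):=-\log p(u)=\mathbf E(\zeta-u)_+$. Define $\bar\ell$ by the same expectation conditioned on $|\zeta|\le\Lambda$. This function is convex, its derivative is $\frac12$-Lipschitz, and it equals $(-u)_+$ for $|u|\ge\Lambda$.

For any symmetric variable $\zeta'$, the quantity $\mathbf E(\zeta'-u)_+-(-u)_+$ lies in $[0,\frac12\mathbf E|\zeta'|]$. Applying this to the two conditional laws of $\zeta$ gives

$$|\ell-\bar\ell|\le\mathbf E[\zeta;\zeta>\Lambda]\le(\Lambda+1)e^{-\Lambda}\le1/T.$$

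Thus $H(w)=\sum_t\bar\ell(y_tu_t)$ is within $1$ of $-\log P(y|w)$.

The hyperplanes $u_t=\pm\Lambda$ cut $\mathbf R^d$ into finitely many polyhedra, each the sum of a polytope and a cone. Along any ray of the cone, $H$ is affine and nonnegative, hence nondecreasing. So $H$ attains its minimum.

Choose a minimizer $\hat w$ for which $A=\{t:|\langle x_t,\hat w\rangle|\le2\Lambda\}$ is largest. The features in $A$ span $\mathbf R^d$. Otherwise we could move orthogonally to them, with $H$ constant, until another index entered $A$. Hence $M=\sum_{t\in A}x_tx_t^{\top}$ is invertible. Write $\|v\|_M^2=v^\top Mv$.

**A random projection.** For $t\notin A$ let $s_t=\operatorname{sgn}\langle x_t,\hat w\rangle$, and let the variables $\xi_t-\Lambda$ be independent standard exponentials. Independently, let $\Gamma$ be Gaussian with mean $\hat w$ and covariance $M^{-1}$. Let $\tilde w$ be the projection of $\Gamma$, in the norm $\|\cdot\|_M$, onto the nonempty polyhedron

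$$\{w:s_tu_t\ge\xi_t\text{ for all }t\notin A\}.$$

Let $\mathcal G$ be the event that all $\xi_t\le2\Lambda$ and $\|\Gamma-\hat w\|_M^2\le4d$. Then $\Pr(\mathcal G)\ge1/2$.

On $\mathcal G$ the polyhedron contains $\hat w$, so $\|\tilde w-\hat w\|^2_M\le4d$. The terms of $H$ with $t\notin A$ are affine on the polyhedron, and $\nabla H(\hat w)=0$. Hence $H(\tilde w)\le H(\hat w)+d$, and

$$P(y|\tilde w)\ge e^{-d-2}\sup_wP(y|w)\qquad\text{on }\mathcal G.\tag{17}$$

**Its density.** Almost surely, the set $R$ of constraints that are tight at $\tilde w$ has independent normals. Moreover, $\tilde w$ equals the projection $w_R$ of $\Gamma$ onto the affine space $\{s_tu_t=\xi_t,\ t\in R\}$.

For fixed $R$, the point $w_R$ depends only on $\Gamma$ and $(\xi_t)_{t\in R}$. In coordinates where $M$ is the identity, it has two independent orthogonal parts. One is determined by $(\xi_t)_{t\in R}$, and the other is Gaussian with density at most $1$.

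Let $F_t=\Pr(\xi_t\le s_tu_t)$. Let $\phi_t$ be the density of $\xi_t$ at $s_tu_t$, set to zero when $s_tu_t>2\Lambda$. Put $\Delta_R=\det M\cdot\det(X_RM^{-1}X_R^\top)$, where $X_R$ has rows $x_t$, $t\in R$. Since $w_R$ must also satisfy the other constraints, the law of $\tilde w$ restricted to $\mathcal G$ has density at most

$$\sum_R\sqrt{\Delta_R}\prod_{t\in R}\phi_t\prod_{t\notin A\cup R}F_t.$$

For the exponential law $\phi_t+F_t\le1$, so the weights multiplying $\sqrt{\Delta_R}$ sum to at most $1$. By Cauchy–Schwarz and the expansion in principal minors, the density is at most

$$\Big(\sum_R\Delta_R\prod_{t\in R}\phi_t\Big)^{1/2}=\det\Big(M+\sum_{t\notin A}\phi_tx_tx_t^\top\Big)^{1/2}.$$

The density vanishes unless $\|w-\hat w\|_M^2\le4d$. For such $w$, expand the determinant by Cauchy–Binet. Each basis that contributes consists of indices in $A$ and indices with $|u_t|\le2\Lambda$. It therefore satisfies $\sum_B|u_t|\le2\Lambda d+2d\le4\Lambda d$. As $\phi_t\le1$, the density is at most $e^{4d}(\sum_Bg_B(w/\Lambda)^2)^{1/2}$.

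Combining this with (17) gives

$$\tfrac12e^{-d-2}\sup_wP(y|w)\le e^{4d}\int P(y|w)\Big(\sum_Bg_B(w/\Lambda)^2\Big)^{1/2}dw.$$

Summing over $y$ and rescaling $w$ proves the lemma. ∎

## Appendix B. Proof of Lemma 9

We use two known results.

- **Radial isotropic position** (Barthe, 1998; Forster, 2002; see Artstein-Avidan et al., 2020). Suppose that every proper nonzero subspace $V\subset\mathbf R^r$ contains fewer than $n\dim V/r$ of $n$ given nonzero vectors. After an invertible linear map and rescaling, they become unit vectors with $\sum xx^\top=(n/r)I$.
- **Edge density** (Haussler et al., 1994). A set of $N$ sign vectors with VC dimension $r$ contains at most $rN$ pairs that differ in exactly one coordinate.

Remove parallel copies, and put $n=|E|$ and $k=\rho(E)$. If $k=0$, then $\Phi=1$ and $N=2$. For $k\ge1$ we prove by induction that

$$\Delta(E):=\Phi(E)-1-\log(N(E)/2)\le6k-4,$$

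which implies the lemma. For $k=1$ we have $N=2n$, and (4) gives $\Delta\le1$. Now let $k\ge2$, and let $\sigma$ be the largest density of a subset of $E$.

**Case 1: some $F\subseteq E$ has $1\le j=\rho(F)<k$ and $\sigma(F)\ge\sigma e^{-4/j}$.** Passing to a densest subset of $F$ preserves these conditions, so we may assume that $F$ is balanced. By (4),

$$\Phi(F)-1\ge j\log(e\sigma)-4.\tag{18}$$

Let $V=\operatorname{span}F$. Realize each sign pattern of $F$ by a generic functional $\varphi$ on $V$, meaning one that vanishes on no nonzero subspace $V\cap\operatorname{span}A$ with $A\subseteq E$. Let $E'$ be the image of $E$ modulo $\ker\varphi$. Its members are nonzero, and $\rho(E')=k-j$.

Half of the sign patterns of $E'$ extend the chosen pattern of $F$. Taking the $E'$ with the fewest patterns, we obtain

$$N(E)\ge N(F)N(E')/2.\tag{19}$$

Next we compare the values of $\Phi$. Write $\rho'(A)$ for the value of $\rho$ on the image of $A$. If $V\cap\operatorname{span}A=\{0\}$, then $\rho'(A)=\rho(A)$. Otherwise $\rho'(A)=\dim((\operatorname{span}A+V)/V)$. In any partition, the union of the blocks of the second kind has $\rho\le j+\sum\rho'(A)$. Merging these blocks shows that

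$$f_\varepsilon(E)\le f_\varepsilon(E')+j.$$

For $\varepsilon\le1/\sigma$, concavity and (3) improve this to

$$f_\varepsilon(E')\ge\varepsilon\sigma f_{1/\sigma}(E')\ge f_\varepsilon(E)-j\varepsilon\sigma.$$

Integration gives $\Phi(E)\le\Phi(E')+j\log(e\sigma)$. With (18) and (19),

$$\Delta(E)\le\Delta(F)+\Delta(E')+4\le6k-4.$$

**Case 2: every $F$ with $1\le j=\rho(F)<k$ has $\sigma(F)<\sigma e^{-4/j}$.** Then $E$ is balanced, $n=\sigma k+1$, and $\sigma>1$. A subspace of dimension $j+1\le k$ contains at most $\sigma j+1<(j+1)n/(k+1)$ members. So we may put $E$ in radial isotropic position, where

$$\sum_{x,x'}\langle x,x'\rangle^2=\frac{n^2}{k+1}.$$

Let $P$ run over the two-dimensional subspaces spanned by members of $E$, and let $m_P=|E\cap P|$. The same sum restricted to $P$ is at least $m_P^2/2$. Each pair of distinct members lies in exactly one $P$. Subtracting the diagonal terms gives the incidence inequality

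$$\sum_Pm_P(m_P-2)\le\frac{2n^2}{k+1}-2n.$$

For $x\in E$, let $E_x$ be the image of $E\setminus\{x\}$ modulo $x$, with parallel copies removed, and let $n_x=|E_x|$. The left side above equals $\sum_x(n-1-n_x)$. So the average of $n+1-n_x$ is at most $2n/(k+1)$.

By Markov's inequality, at least $n/5$ members have $n_x-1\ge n(2k-3)/(2k+2)$. Call them *good*. For good $x$,

$$\sigma(E_x)=\frac{n_x-1}{k-1}\ge\sigma\frac{k(2k-3)}{(k-1)(2k+2)}\ge\sigma\frac{k-1}{k+1}\ge\sigma e^{-2/(k-1)}.$$

A subset $A\subseteq E_x$ with $1\le i=\rho(A)\le k-2$ lifts, together with $x$, to $|A|+1$ members of $E$ with $\rho=i+1$. The hypothesis of Case 2 gives

$$\sigma(A)<\frac{i+1}i\,\sigma e^{-4/(i+1)}\le\sigma e^{-2/(i+1)}\le\sigma(E_x).$$

Thus $E_x$ is balanced, and (4) yields $\Phi(E_x)\ge\Phi(E)-\log\sigma-3$.

Each sign pattern of $E_x$ gives a pair of patterns of $E$ that differ only at $x$. The patterns of $E$ have VC dimension $k+1$, so $\sum_xN(E_x)\le(k+1)N(E)$. For the good $x$ with the fewest patterns,

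$$N(E)\ge\frac{n}{5(k+1)}N(E_x)\ge\frac{2\sigma}{15}N(E_x).$$

Therefore $\Delta(E)\le\Delta(E_x)+3+\log(15/2)\le6k-4$. ∎
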